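# Paired-Difference Kernels for Multiple Regression with Normal Designs: Least Squares Efficiency from 2p Observations and an Exact Student p-Value from 2p + 1

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Theil-Sen kernel of Zhou and Serfling fits $p$ regression slopes to $p$ disjoint differences of observations. The fit is symmetric about the true value for any exchangeable errors. With normal regressors and a fixed pairing of the $2p$ observations, however, its expected efficiency relative to least squares is only $1/p$. We show that, for a given slope, this loss can be removed entirely by choosing the pairing from the design: for normal designs the best pairing has efficiency tending to one whenever $n\ge 2p$ and $n\to\infty$. One more observation gives full inference. We construct a randomized p-value that is exactly uniform for every fixed design and all exchangeable errors. For normal designs with $n\ge 2p+1$, it is asymptotically equal to Student's p-value, uniformly over error laws and hypothesized slopes. For invariant procedures, neither sample size can be lowered by one. Thus exact inference passes from impossible to as efficient as least squares within two observations.

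*AMS 2020 Subject Classification:* Primary 62G10, Secondary 62J05, 60B20.

*Key words and phrases:* Theil-Sen estimator; similar test; median unbiasedness; exchangeable errors; optimal matching; random subspaces.

## 1 Introduction and preliminaries

The slope estimator of Theil (1950) and Sen (1968) rests on the symmetry of the difference of two errors. Zhou and Serfling (2008, Example B) carried this idea to $p$ regressors. Their kernel takes $2p$ observations, forms $p$ disjoint differences, and solves the resulting $p$ equations. Its evaluations are centrally symmetric about the slope vector, and their spatial median is the proposed estimator. One evaluation leaves no residual degrees of freedom and is typically very inaccurate. It is natural to expect, then, that exact distribution-free inference with about $2p$ observations must give up almost all efficiency.

We show that it need give up none, relative to least squares. There are more than exponentially many pairings of the observations. For a normal design, one of them nearly reproduces the least squares estimator of a given slope. A signed combination of many of them nearly reproduces Student's test.

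The closest earlier work concerns permutation tests for fixed designs. Lei and Bickel (2021) obtain exact level $\alpha$ from linear contrasts that are cyclically permuted under the null hypothesis. They need $n$ of order $p/\alpha$, and they seek a good ordering of the observations by a genetic algorithm. Our Theorem 1.1 solves asymptotically the analogue of their ordering problem for cycles of length two. Wen, Wang and Wang (2025) project away both the design and a permuted copy of it, and obtain a conservative test for $p<n/2$. Guan (2024) gives a related test with guaranteed level $2\alpha$, and Li, Zhou and Zhang (2026) study the choice of permutations for it. Other exact tests are due to D'Haultfœuille and Tuvaandorj (2024) and Pouliot (n.d.). We borrow from this literature the use of contrasts that annihilate the nuisance regressors both before and after permutation. At the sample sizes treated here, a pairing has only one or two such contrasts, and the difficulty is to control where they point.

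The results are stated in Section 1.2 and applied in Section 2. Sections 3 and 4 contain the proofs, and the Appendix contains four auxiliary lemmas.

### 1.1 Pairings and the paired-difference kernel

Consider the model
$$Y=\mu\mathbf 1+\beta x+Z\gamma+\varepsilon\in\mathbb R^n,$$
where $\beta$ is the slope of interest, $Z$ is $n\times(p-1)$, and $X=(x,Z)$ is the design. Write $P_V$ for orthogonal projection onto $V$, $\ominus$ for relative orthogonal complement, and $|\cdot|$ for the Euclidean norm. Put
$$W=\operatorname{span}(\mathbf 1,Z)^\perp,\qquad a=\frac{P_Wx}{|P_Wx|},\qquad t(y)=\frac{\sqrt{n-p-1}\,\langle a,y\rangle}{|P_{W\ominus a}\,y|}.$$
Then $t(Y-bx)$ is Student's statistic for the hypothesis $\beta=b$. Let $\Psi$ be the Student cdf with $n-p-1$ degrees of freedom.

The design is called *normal* if its rows are i.i.d. from a nonsingular $p$-variate normal law. In that case $W$ is a uniformly distributed $(n-p)$-dimensional subspace of $\mathbf 1^\perp$, and $a$ is uniform on the unit sphere of $W$.

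A *pairing* is a permutation $\pi$ with $\pi^2=\mathrm{id}$ and at most one fixed point. Let
$$A^\pm(\pi)=\{v\perp\mathbf 1:\ \pi v=\pm v\}.$$
Least squares applied to the differences within pairs gives
$$\hat\beta_\pi=\langle w,Y\rangle/|w|^2,\qquad w=P_{W\cap A^-(\pi)}\,x .$$
For $n=2p$ this is a coordinate of the Zhou-Serfling kernel. Suppose that $\pi$ depends only on $X$, and that $\varepsilon$ is exchangeable given $X$. Since $\pi w=-w$, the estimator is then symmetric about $\beta$, given $X$. For uncorrelated errors with a common variance, its efficiency relative to least squares is
$$\operatorname{eff}(\pi)=|P_{W\cap A^-(\pi)}\,a|^2 .$$
For a fixed pairing and a normal design with $n\ge2p$, a count of dimensions gives
$$E\operatorname{eff}(\pi)=\frac{\lfloor n/2\rfloor-p+1}{n-p}.\tag{1}$$

### 1.2 Main results

In limit statements $p=p_n\ge1$ is an arbitrary sequence subject to the stated inequality. A function of $y$ is *invariant* if it is unchanged under $y\mapsto\sigma y+\mu\mathbf 1+Z\gamma$ for $\sigma>0$.

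**Theorem 1.1** *Let the design be normal, with $n\ge2p$ and $n\to\infty$. Then $\max_\pi\operatorname{eff}(\pi)\to1$ in probability.*

**Theorem 1.2** *There are invariant statistics $\mathsf P_n(y)\in[0,1]$, depending also on $X$ and on two independent uniform random numbers, with the following properties.*

(i) *For every fixed design and every exchangeable $\varepsilon$, $\mathsf P_n(Y-\beta x)$ is exactly uniform on $[0,1]$.*

(ii) *Let the design be normal and independent of $\varepsilon$, with $n\ge2p+1$ and $n\to\infty$. Then*
$$\sup_{b\in\mathbb R}\big|\mathsf P_n(Y-bx)-\Psi(t(Y-bx))\big|\to0\quad\text{in probability},$$
*uniformly over $\mu,\beta,\gamma$ and over all laws of $\varepsilon$ under which $\varepsilon$ is almost surely not a constant vector.*

The third result shows that both sample sizes are the least possible. Call a test $\varphi:\mathbb R^n\to[0,1]$ *exact of level $\alpha$* if $E\varphi(\mu\mathbf 1+Z\gamma+\varepsilon)=\alpha$ for all $\mu,\gamma$ and all i.i.d. errors whose law is a finite mixture of normal laws.

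**Theorem 1.3** *For Lebesgue-almost every $Z$, the following hold for every exact test $\varphi$ of level $\alpha$.*

(a) *If $n\le2p-1$ and $\varphi$ is invariant under translation by $\operatorname{span}(\mathbf 1,Z)$, then $\varphi=\alpha$ almost everywhere.*

(b) *If $n=2p$ and $\varphi$ is invariant, then $\varphi(y)+\varphi(-y)=2\alpha$ almost everywhere.*

## 2 Examples and applications

**Example A** *One evaluation of the Theil-Sen kernel.* Let the design be normal and $n=2p$. By (1), a fixed pairing has expected efficiency $1/p$. By Theorem 1.1, some pairing chosen without seeing $Y$ has efficiency tending to one. The resulting estimator is linear, nonrandomized, and exactly symmetric about $\beta$, however skewed the errors are.

The degree $2p$ cannot be reduced. Let $T$ be equivariant, meaning $T(y+\mu\mathbf 1+bx+Z\gamma)=T(y)+b$. The set $\{T=0\}$ is Lebesgue-null. If $T$ had median $\beta$ for all normal-mixture errors, the indicator of $\{T>0\}$ would be an exact test of level $1/2$. For $n<2p$ and almost every $Z$, this contradicts Theorem 1.3(a). ■

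**Example B** *Exact confidence sets.* The nested sets
$$C_\alpha=\{b:\ \alpha/2\le\mathsf P_n(Y-bx)\le1-\alpha/2\}$$
have coverage exactly $1-\alpha$ for every fixed design and all exchangeable errors. Under the conditions of Theorem 1.2(ii), for each small $\eta>0$, $C_\alpha$ lies between the Student intervals of levels $1-\alpha-\eta$ and $1-\alpha+\eta$ with probability tending to one. The associated tests therefore have the limiting power of the $t$-test, which is the best possible for unbiased tests under normal errors.

In contrast, take $n=2p$, almost any $Z$, and normal errors. By Theorem 1.3(b), the powers of any invariant exact test at $\beta$ and at $-\beta$ average to $\alpha$. ■

**Remark** *Scope.* Exactness holds for all designs, but efficiency is proved only for normal designs, and no rate is given. The p-value is randomized, and we do not claim that it is practical to compute. The procedures imitate least squares and are not resistant to outliers. Theorem 1.3 does not concern conservative tests. ■

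## 3 Proofs of Theorems 1.1 and 1.2

Fix $\rho\in(0,1/10)$. Partition $\{1,\dots,n\}$ uniformly at random into blocks $F_0,\dots,F_6$, where $|F_j|=2\rho3^{-j}n+O(1)$ for $j\ge1$ and $|F_0|,\dots,|F_5|$ are even. Let $J=F_1\cup\dots\cup F_6$, so that $|J|\le\rho n$ for large $n$. Put
$$W_0=\{v\in W:\ v_i=0\text{ for }i\in J\},\qquad P_0=P_{W_0},\qquad a_0=P_0a/|P_0a| .$$
Let $\xi$ be uniform on the unit sphere of $W_0\ominus a_0$. Let $\omega$ be an independent point of the complex unit circle, either uniform or constant. Define real orthonormal vectors $v^\pm$ by
$$v^++iv^-=\omega(a_0+i\xi).\tag{2}$$

**Proposition 3.1** *Let the design be normal, $n\ge2p+1$ and $n\to\infty$. There are a pairing $\pi$ and vectors $w^\pm\in W\cap A^\pm(\pi)$, determined by $(W,a)$ and auxiliary randomization, such that $|w^\pm-v^\pm|\to0$ in probability and, for each $\eta>0$,*
$$\sup_{|y|\le\sqrt n}\Pr\big(|\langle w^\pm-v^\pm,y\rangle|>\eta\ \big|\ X\big)\to0\quad\text{in probability}.\tag{3}$$
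*For $n=2p$ the same holds for the minus sign.*

The uniformity in (3) is essential, because a test must take values in $[0,1]$ at every $y$. We first deduce the theorems. Throughout, $\nu$ and $\nu'$ are independent standard normal variables, and "w.h.p." means with probability tending to one.

### 3.1 Deduction of the theorems

**Proof of Theorem 1.1.** Take $\omega=i$, so that $v^-=a_0$. Given $W$ and $J$, the vector $a$ is uniform on the sphere of $W$. Hence
$$\langle a,a_0\rangle^2=|P_0a|^2=1-\frac{|J|}{n-p}+o_P(1)\ge1-2\rho+o_P(1).$$
Since $w^-\in W\cap A^-(\pi)$ and $|w^--a_0|\to0$, the same lower bound holds for $\operatorname{eff}(\pi)$. Finally, $\rho$ is arbitrary. ■

**Proof of Theorem 1.2.** For $n\le2p$, or a design without full rank, let $\mathsf P_n$ be a uniform random number. Otherwise take $\omega$ uniform and proceed as follows.

*Functions with exact mean zero.* Let $\psi$ be continuous on $[-\infty,\infty]$, let $\eta>0$, and take $G$ from Lemma A.4, with $G(0)=0$. Put $\zeta(y)=\langle w^+,y\rangle+i\langle w^-,y\rangle$ and
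$$f(y)=E\big[G(\bar\omega\,\zeta(y))-G\big(\bar\omega\,\overline{\zeta(y)}\big)\ \big|\ X\big],$$
the expectation being over the auxiliary randomization. The function $f$ is bounded and invariant. Since $\zeta(\pi y)=\overline{\zeta(y)}$, we have
$$Ef(\varepsilon)=0\quad\text{for every fixed design and every exchangeable }\varepsilon.\tag{4}$$

*Their shape.* Apply Lemma A.1 in $\mathbf 1^\perp$, with $U=\{0\}$, the random subspace $\mathbf 1^\perp\ominus W$, and the projection of $\mathbb R^J$ as the fixed subspace. It gives, w.h.p., $|P_Wv|\ge c_0|v|$ for all $v\in\mathbb R^J$, with $c_0$ an absolute constant. Since $W\ominus W_0=P_W\mathbb R^J$, on this event
$$|y-P_0y|\le|y_J|/c_0\ \text{ for all }y\in W,\quad\text{while}\quad E|y_J|^2\le\rho|y|^2\ \text{ for fixed }y.\tag{5}$$

Fix $y\in W$ with $|y|=\sqrt n$. Set
$$s_0=\frac{|P_{W_0\ominus a_0}y|}{\sqrt{\dim W_0-1}},\qquad t_J(y)=\frac{\langle a_0,y\rangle}{s_0},$$
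with $0/0=0$. Given $X$ and $J$, the law of $\langle\xi,y\rangle$ differs from that of $s_0\nu$ by $o(1)$ in total variation.

By (5), $|P_0y|^2\ge n/2$ except with conditional probability $C\rho+o_P(1)$, where $C$ is absolute and the bound is uniform in $y$. On that event $|\langle a_0,y\rangle|\ge1$ or $s_0\ge1/2$. So $\zeta_0=\omega(\langle a_0,y\rangle+i\langle\xi,y\rangle)$ is bounded away from zero in probability there.

By (3) and the uniform continuity of $G$ away from the origin, we may replace $\zeta(y)$ by $\zeta_0$. Now $\bar\omega\zeta_0=\langle a_0,y\rangle+i\langle\xi,y\rangle$, while the argument of $\bar\omega\bar\zeta_0$ is uniform. Write $\bar\psi(y)=E[\psi(t_J(y))\mid X]$. Lemma A.4 gives
$$\sup_{y\in W\setminus\{0\}}\big|f(y)-\bar\psi(y)+E\psi(\nu)\big|\le2\eta+C\rho\|G\|_\infty+o_P(1).\tag{6}$$

*Comparison with Student's statistic.* Put $k=n-p$, and rescale $\varepsilon$ so that $r=P_W\varepsilon$ has $|r|^2=k$. This is possible because $r\ne0$ almost surely. Along the line $y=\varepsilon+bx$ we have $t_J(y)=\lambda\,t(y)+\lambda'$, where
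$$\lambda=\frac{s|P_0a|}{s_0},\qquad\lambda'=\frac{\langle a_0,r\rangle-|P_0a|\langle a,r\rangle}{s_0},\qquad s^2=\frac{k-\langle a,r\rangle^2}{k-1},$$
and $s_0$ is evaluated at $r$.

Given $W$, $J$ and $\varepsilon$, the vector $a$ is uniform on the sphere of $W$. So $\langle a,r\rangle$ has variance $1$, and $\langle a-P_0a,r\rangle$ has variance $|r-P_0r|^2/k$. With (5), this shows that $\lambda\to1$ and $\lambda'\to0$ in probability as $n\to\infty$ and then $\rho\to0$, uniformly over error laws. Consequently, with the same uniformity,
$$\lim_{\rho\to0}\limsup_{n\to\infty}\,E\sup_b\big|\bar\psi(\varepsilon+bx)-\psi(t(\varepsilon+bx))\big|=0.\tag{7}$$

*The p-value.* Fix an integer $M\ge1$ and $\eta_0\in(0,1)$. With $\Phi$ the standard normal cdf, let
$$\psi_j(t)=(1-|M\Phi(t)-j|)_+,\qquad m_j=E\psi_j(\nu),\qquad 0\le j\le M.$$
Then $\sum\psi_j=1$, $m_0=m_M=1/(2M)$, and $m_j=1/M$ otherwise. Let $f_j$ correspond to $\psi_j$, and put
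$$\varphi_j=m_j+(1-\eta_0)f_j\quad(1\le j\le M),\qquad\varphi_0=1-\sum_{j\ge1}\varphi_j .$$

Choose $\eta$, and then $\rho$, small enough. By (6), w.h.p. every $\varphi_j$ is within $\eta_0/(2M)$ of $\eta_0m_j+(1-\eta_0)\bar\psi_j$ on $W\setminus\{0\}$. Hence every $\varphi_j$ is nonnegative everywhere. For designs where nonnegativity fails, redefine $\varphi_j\equiv m_j$ for all $j$. By (4), $E\varphi_j(\varepsilon)=m_j$ for every design.

Let $U_1,U_2$ be independent uniform numbers. Let $j(y)$ be the least $j$ with $\varphi_0(y)+\dots+\varphi_j(y)\ge U_1$, and set
$$\mathsf P_n(y)=m_0+\dots+m_{j(y)-1}+U_2\,m_{j(y)} .$$
This proves (i).

If $\sum_j|\varphi_j(y)-\psi_j(t(y))|<\min(U_1,1-U_1)$, then $|j(y)-M\Phi(t(y))|\le1$, and so $|\mathsf P_n(y)-\Phi(t(y))|\le2/M$. By (6) and (7), for small $\rho$ this holds on the whole line $\varepsilon+bx$ with probability at least $1-8\eta_0-o(1)$. Since $\Psi\to\Phi$ uniformly, (ii) follows on letting $M\to\infty$ and $\eta_0\to0$ slowly enough with $n$. ■

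### 3.2 Proof of Proposition 3.1

The block $F_0$ is paired first, by a randomized rounding whose error is small in every fixed direction. The resulting violation of the constraints is absorbed by $F_1$. Pairing $F_1$ leaves a much smaller violation, which is absorbed by $F_2$, and so on. After five such rounds the violation is small enough to be removed by solving a square, poorly conditioned linear system.

Constants $c,C>0$ may depend on $\rho$. We write $S\lesssim s_n$ if $|S|\le(\log n)^Cs_n$ w.h.p., and $S\gtrsim s_n$ if $S\ge(\log n)^{-C}s_n$ w.h.p. The sign $\pm$ is omitted when a statement holds for each sign. For a pairing of a block, $P^\pm=(I\pm\pi)/2$. We put
$$\delta=n^{-1/8},\qquad\tau=n^{-1/10},\qquad B=\lceil n^{9/10}\rceil .$$
If any step cannot be carried out, we take $w^\pm=0$. The following elementary fact is used repeatedly.

**Lemma 3.2** *Let $\|L\|\le C$, let $E\perp H$ be subspaces, and let $\sigma,\sigma',\sigma''\in(0,1]$. Suppose $|Lg|\ge\sigma|g|$ on $E$. Let $Q$ be the projection onto $(LE)^\perp$, and let $\mathcal N=H\cap\ker QL$. Suppose that $QL$ maps $H$ onto the range of $Q$, with $|QLu|\ge\sigma'\operatorname{dist}(u,\mathcal N)$ on $H$.*

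(a) *Every $z$ has a unique representation $z=L(g+u)$ with $g\in E$ and $u\in H\ominus\mathcal N$. It satisfies $|u|\le|z|/\sigma'$ and $|g|\le C'|z|/(\sigma\sigma')$.*

(b) *If $A\subset H$ is a subspace on which $\operatorname{dist}(u,\mathcal N)\ge\sigma''|u|$, then $|Lg|\ge c\sigma\sigma'\sigma''|g|$ on $E\oplus A$.*

**Proof.** Apply $Q$ to determine or bound the component in $H$. Then use the lower bound on $E$ for the other component. ■

We call $g+u$ in (a) the *standard solution for $(E,H)$*.

**Step 0: the constraint map.** The construction will depend on the design only through $(W,a)$, so we may suppose that $X$ has standard normal entries. Condition on the partition. Let $H_j$ be the space of zero-sum vectors supported on $F_j$, and put $n_j=|F_j|+\dots+|F_6|$. Then
$$|F_j|-n_j/2\ge cn,\qquad n_{j+1}\ge cn\qquad(1\le j\le5).\tag{8}$$

Draw $B$ conditionally independent copies $(\xi_b,\omega_b)$ of $(\xi,\omega)$, giving vectors $v_b^\pm\in H_0$ by (2). Let
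$$T=\operatorname{span}(a_0,\xi_1,\dots,\xi_B),\qquad T_b=\operatorname{span}(v_b^+,v_b^-).$$
Only one copy, chosen uniformly at random, will be completed. The others are needed to prove (3).

Put $q=\max(p-1,\lceil n/2\rceil-2)=n/2+O(1)$. Append to $Z$ a further $q-p+1$ independent standard normal columns, each projected onto $T^\perp$. Let $L:\mathbb R^n\to\mathbb R^q$ be $n^{-1/2}$ times the transpose of the enlarged matrix. Then $LT=0$ and $\mathbf 1^\perp\cap\ker L\subset W$.

The restrictions of $\sqrt nL$ to $H_1,\dots,H_6$ and to the space of blockwise constant vectors are independent standard Gaussian maps. They are also independent of $(L|_{H_0},a_0,\xi_1,\dots,\xi_B)$, whose joint law is invariant under the orthogonal group of $H_0$.

By fact (F1) of the Appendix, w.h.p. $\|L\|\le C$, and $L|_{H_0}$ is onto with smallest singular value at least $c$. For the latter claim, apply (F1) to $P_{H_0}Z$. Apply it again to the appended columns projected onto $W_0\ominus T$; this projection annihilates $Z$ and leaves at least $cn$ more rows than columns. The two bounds combine as in Lemma 3.2(b).

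**Step 1: pairing $F_0$.** Apply Lemma A.3 independently to each pair $(v_b^+,v_b^-)$. It gives a pairing of $F_0$, with eigenspaces $A_{0,b}^\pm\subset H_0$, and vectors $\Delta_b^\pm$. Let $\mathcal G$ be the $\sigma$-field generated by $a_0$, all the copies, and all these roundings.

Given $\mathcal G$, the law of $L$ is invariant under orthogonal maps of $H_0$ that fix $T$ pointwise. Given only the $b$th copy and its rounding, the same holds with $T_b$ in place of $T$, and $T\ominus T_b$ is uniformly distributed in $H_0\ominus T_b$.

The kernel of $L|_{H_0}$ has dimension $|F_0|-1-q$, and $q-|F_0|/2=n_1/2+O(1)$. So Lemma A.1 and a union bound give, w.h.p.,
$$|Lg|\ge c\operatorname{dist}(g,T_b)\qquad\text{for all }b\text{ and all }g\in A_{0,b}.\tag{9}$$

Let $\hat\Delta_b^\pm=P_{T^\perp}\Delta_b^\pm$. Choose, $\mathcal G$-measurably, a subspace $D\subset H_0\ominus T$ of dimension $2B$ containing all these vectors. On $A_{0,b}\cap(T+D)^\perp$, (9) gives $|Lg|\ge c|g|$. The image of this space has codimension $n_1/2+O(B)$.

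Let $R_bz$ be the standard solution for $(A_{0,b}\cap(T+D)^\perp,H_1)$. By (8) and (F1), w.h.p. $\|R_b\|\le C$ for all $b$. Define
$$d_b=\Delta_b-R_bL\hat\Delta_b .$$
Then $v_b+d_b\in\ker L$. Let $u_b$ be the component of $d_b$ in $H_1$. We claim that
$$\Big\|\sum_bd_bd_b'\Big\|\lesssim\tau^2,\tag{10}$$
and that, for each fixed $b$,
$$|\langle u_b^+,u_b^-\rangle|\lesssim n^{-21/40}\,|u_b^+|.\tag{11}$$

Let $O$ be Haar distributed on the orthogonal group of $D$, extended by the identity. Replacing $L$ by $LO$ preserves its joint law with $\mathcal G$, and changes neither $\|L\|$ nor any $R_b$. In proving (10) and (11) we may therefore replace $L\hat\Delta_b$ by $LO\hat\Delta_b$, and condition on everything but $O$.

*Proof of* (10). By Lemma A.3(i) and (F3), $\Lambda=\|\sum_b\Delta_b\Delta_b'\|\lesssim\tau^2$. Let $\mathsf M(O)$ be the matrix with columns $R_bLO\hat\Delta_b$. It is linear in $O$, and it suffices to show that $E\|\mathsf M(O)\|\le C\sqrt\Lambda$.

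If $O$ is the orthogonal polar factor of a standard Gaussian matrix $\Gamma$ on $D$, then $E[\Gamma\mid O]=c_B\sqrt B\,O$ with $c_B\ge c$. The Gaussian array $(\Gamma\hat\Delta_b)_b$ has covariance at most $\Lambda I$. Two applications of Jensen's inequality give
$$E\|\mathsf M(O)\|\le C\sqrt{\Lambda/B}\ E\big\|[R_1Lg_1,\dots,R_BLg_B]\big\|,$$
with $g_b$ independent standard normal vectors in $D$.

For a unit vector $\theta\in\mathbb R^B$, the Gaussian vector $\sum_b\theta_bR_bLg_b$ has covariance of norm at most $C$ and trace at most $CB$. Gaussian concentration and a $1/2$-net of $5^B$ vectors $\theta$ bound the last expectation by $C\sqrt B$. This proves (10).

*Proof of* (11). The vector $u_b^+$ is determined by $O\hat\Delta_b^+$. Given the latter, the component of $O\hat\Delta_b^-$ orthogonal to it has uniformly distributed direction in a space of dimension $2B-1$. Hence
$$\frac{|\langle u_b^+,u_b^-\rangle|}{|u_b^+|}\lesssim\frac{|\langle\hat\Delta_b^+,\hat\Delta_b^-\rangle|}{|\hat\Delta_b^+|}+\delta B^{-1/2}.$$

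For a uniformly random projection $P$ of rank $k$ in dimension $m$, the variable $\langle z,Pz'\rangle$ has mean $(k/m)\langle z,z'\rangle$ and variance at most $Ck|z|^2|z'|^2/m^2$. Apply this to the projection onto $T\ominus T_b$, and use Lemma A.3(ii). We obtain $|\hat\Delta_b^+|\ge\tau/4$ w.h.p., and
$$|\langle\hat\Delta_b^+,\hat\Delta_b^-\rangle|\lesssim\delta n^{-1/2}+\tau^2/n+\tau\delta\sqrt B/n\lesssim\delta n^{-1/2}.$$
Since $\delta/\tau=n^{-1/40}$ and $\delta B^{-1/2}\le n^{-23/40}$, (11) follows.

Now choose $b$ uniformly at random and drop it from the notation. Given $X$, the chosen $v^\pm$ have the law prescribed in (2). On the event in (10), simultaneously for all $|y|\le\sqrt n$,
$$\frac1B\sum_b\langle d_b,y\rangle^2\le\frac{\tau^2n(\log n)^C}{B}\to0 .$$
Thus $v_{(1)}=v+d$ satisfies (3) in place of $w$, and $|d|\lesssim\tau$. It remains to find $w\in W\cap A^\pm(\pi)$ with
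$$|w-v_{(1)}|\lesssim n^{-21/40}=o(n^{-1/2}).\tag{12}$$

**Notation for the remaining steps.** Once $F_j$ has been paired, let $A_j^\pm\subset H_j$ be the two eigenspaces. For each sign put
$$E_0=A_0\cap v^\perp,\qquad E_j=E_0\oplus A_1\oplus\dots\oplus A_j .$$
Let $Q_j$ be the projection onto $(LE_j)^\perp$, and let $\mathcal N_j=H_j\cap\ker Q_{j-1}L$. By (9) and Lemma A.3(iii), w.h.p. $|Lg|\ge c|g|$ on $E_0$.

Suppose $L$ is injective on $E_{j-1}$. Then $Q_{j-1}$ has rank $n_j/2+O(1)$, and it is independent of $L|_{H_j}$. For $j\le5$, (8) and (F1) show that w.h.p. the hypothesis on $QL$ in Lemma 3.2 holds for $(E_{j-1},H_j)$ with $\sigma'=c$. Moreover
$$\dim A_j+\dim\mathcal N_j\le|F_j|-n_{j+1}/2+O(1),$$
so the dimension condition of Lemma A.1 holds in $H_j$.

The construction, up to the pairing of $F_j$, is equivariant under the orthogonal group of $H_j$. Given the earlier blocks, every vector and subspace that it produces in $H_j$ before that pairing therefore has a jointly rotation-invariant law.

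**Step 2: pairing $F_1$.** W.h.p. $v_{(1)}=g_0+u$, with $g_0\in A_0$ and $\langle g_0,v\rangle\ge1/2$. Let $u'$ be the point of $\mathcal N_1$ nearest to $u$, and write $Lu'=Lg'$ with $g'\in E_0$. Then $L(g_0+g')=-L(u-u')$ and $|g_0+g'|\ge1/2$. By (9) and Lemma A.3(iii), w.h.p.
$$\operatorname{dist}(u,\mathcal N_1)\ge c\delta.\tag{13}$$
Also $|u^+|\lesssim\tau$ and $|u^-|\lesssim\delta$.

Let $(e^+,e^-)$ be the Gram-Schmidt orthonormalization of $(u^+,u^-)$, completed at random if necessary. It is a uniformly distributed orthonormal pair in $H_1$. Pair $F_1$ as in Lemma A.2, and put $r_1^\pm=P^\mp u^\pm$. By (11),
$$|r_1^+|\lesssim\tau n^{-1/2}=n^{-24/40},\qquad|r_1^-|\lesssim n^{-21/40}.$$
By (11) and (13), $\operatorname{dist}(e^\pm,\mathcal N_1^\pm)\gtrsim\sigma^\pm$, where $\sigma^+=n^{-1/40}$ and $\sigma^-=1$.

Write a unit vector $g\in A_1^\pm$ as $\theta e^\pm+\theta'e^\mp+g_\perp$, with $g_\perp$ orthogonal to $e^+$ and $e^-$. Then $|\theta'|\lesssim n^{-1/2}$ uniformly in $g$. Lemma A.1, with $U=\operatorname{span}(e^+,e^-)$, and the triangle inequality give
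$$\operatorname{dist}(g,\mathcal N_1^\pm)\ge\max\big\{c|g_\perp|,\ |\theta|\operatorname{dist}(e^\pm,\mathcal N_1^\pm)-|\theta'|-|g_\perp|\big\}\gtrsim\sigma^\pm .$$
By Lemma 3.2(b), the following holds for $j=1$:
$$\inf_{g\in E_j,\,|g|=1}|Lg|\gtrsim\sigma .\tag{14}$$
Note also that, for both signs,
$$|r_1|/\sigma\lesssim n^{-21/40}.\tag{15}$$

**Step 3: pairing $F_2,\dots,F_5$.** Suppose that $v_{(j-1)}\in\ker L$ is the sum of an element of $A_0\oplus\dots\oplus A_{j-1}$ and a remainder $r_{j-1}$. Suppose also that (14) holds for $j-1$. Let $g+u_j$ be the standard solution of $L(g+u_j)=Lr_{j-1}$ for $(E_{j-1},H_j)$, and set
$$v_{(j)}=v_{(j-1)}-r_{j-1}+g+u_j .$$
Then $v_{(j)}\in\ker L$, $|u_j|\le C|r_{j-1}|$, and $|v_{(j)}-v_{(j-1)}|\lesssim|r_{j-1}|/\sigma$.

Let $s$ be the sign $+$ for even $j$ and $-$ for odd $j$. Put $e^s=u_j^s/|u_j^s|$; if $u_j^s=0$, take a uniform unit vector in $H_j\ominus\mathcal N_j^s$. Let $e^{-s}$ be a uniform unit vector in $H_j\ominus e^s$, otherwise independent. Pair $F_j$ by Lemma A.2, and put $r_j^\pm=P^\mp u_j^\pm$. Then
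$$|r_j^s|\lesssim n^{-1/2}|r_{j-1}^s|,\qquad|r_j^{-s}|\le C|r_{j-1}^{-s}| .$$

Given $e^+$ and $e^-$, the law of each $\mathcal N_j^\pm$ is invariant under the maps fixing $e^s$. Lemma A.1 gives $\operatorname{dist}(g,\mathcal N_j)\ge c\operatorname{dist}(g,\mathbb Re^s)$ on $A_j$. There are two cases.

- For the sign $s$, we have $e^s\perp\mathcal N_j^s$, so also $\operatorname{dist}(g,\mathcal N_j^s)\ge|\langle g,e^s\rangle|$.
- For the sign $-s$, we have $|\langle g,e^s\rangle|\lesssim n^{-1/2}|g|$ on $A_j^{-s}$.

In both cases $\operatorname{dist}(g,\mathcal N_j)\ge c|g|$ on $A_j$, so (14) holds for $j$.

Each sign plays the role of $s$ twice. By (15),
$$|v_{(5)}-v_{(1)}|\lesssim n^{-21/40},\qquad|r_5|/\sigma\lesssim n^{-1-21/40}.$$

**Step 4: the last block.** Pair $F_6$ in a fixed way, which completes $\pi$. Let
$$H^\pm=A^\pm(\pi)\ominus(A_0^\pm\oplus\dots\oplus A_5^\pm).$$
This space is determined by the partition and is orthogonal to $H_0,\dots,H_5$. So $\sqrt nL$ restricted to it is a standard Gaussian map, independent of $Q_5$.

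We have $\dim A^-(\pi)=\lfloor n/2\rfloor\ge q+1$ when $n\ge2p$. We have $\dim A^+(\pi)=\lceil n/2\rceil-1\ge q+1$ when $n\ge2p+1$. In these cases $\dim H+\dim E_5\ge q$. By (F2), $Q_5L$ maps $H$ onto the range of $Q_5$ with smallest singular value $\gtrsim1/n$.

Let $g+u$ be the standard solution of $L(g+u)=Lr_5$ for $(E_5,H)$, and put $w=v_{(5)}-r_5+g+u$. Then $w\in A^\pm(\pi)\cap\ker L\subset W$, and
$$|w-v_{(5)}|\lesssim n|r_5|/\sigma\lesssim n^{-21/40}.$$
This proves (12).

Every standard solution used above depends on $L$ only through $\mathbf 1^\perp\cap\ker L$. The construction therefore depends on the design only through $(W,a)$, as claimed. ■

## 4 Proof of Theorem 1.3

Put $f=\varphi-\alpha$. Its distributional Fourier transform $\hat f$ is supported in $W$. We use the standard fact that a bounded function whose transform is supported in a subspace $V$ is invariant under translation by $V^\perp$. (After convolution with a band-limited kernel, it is a bounded polynomial along each direction in $V^\perp$.)

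Under the error law $\sum_{i=1}^n\lambda_iN(m_i,1)$, the expectation of $f$ is a homogeneous polynomial in $\lambda$ that vanishes on the simplex. Its coefficient of $\lambda_1\cdots\lambda_n$ therefore vanishes for all $m\in\mathbb R^n$. Since Gaussian convolution is injective on bounded functions,
$$\sum_\pi f\circ\pi=0\quad\text{a.e.},\tag{16}$$
the sum being over all permutations.

Call $w\in W$ *movable* if $\pi w\in W$ and $\pi w\ne w$ for some permutation $\pi$. We count dimensions, as in the unlabeled sensing problem of Unnikrishnan, Haghighatshoar and Vetterli (2018). Fix $\pi$.

- The directions $w\perp\mathbf 1$ with $w$ and $\pi w$ linearly independent form a set of dimension at most $n-2$. For each of them, $Z'w=Z'\pi w=0$ imposes $2(p-1)$ independent conditions on $Z$.
- Otherwise $\pi w=-w$. These directions form a set of dimension at most $\lfloor n/2\rfloor-1$, and each imposes $p-1$ conditions.

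All these sets are semialgebraic. Hence, for almost every $Z$, there are no movable vectors if $n\le2p-1$, and they lie on finitely many lines if $n=2p$.

We claim that $\operatorname{supp}\hat f$ lies in the closure of the set of movable vectors. Otherwise, among the points of the support outside this closure, choose $w$ whose stabilizer $\mathfrak S$ in the permutation group has least order. Let $V$ be the fixed space of $\mathfrak S$.

In a small ball about $w$, all stabilizers are subgroups of $\mathfrak S$. By minimality, the part of the support in this ball lies in $V$. If the ball is small enough, it also misses $\pi^{-1}W$ for every $\pi\notin\mathfrak S$.

Let $\chi$ be a smooth radial bump centered at $w$ and supported in the ball. Then $\chi\hat f$ is the transform of a bounded function of $P_Vy$, and so is $\mathfrak S$-invariant. Multiplying the transform of (16) by $\chi$ gives $|\mathfrak S|\,\chi\hat f=0$, a contradiction. The claim follows, and with it (a).

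For (b), let $f_0(y)=f(y)+f(-y)$. This function is invariant under all nonzero dilations, and $\hat f_0$ is supported in finitely many lines. Let $\ell$ be one of them. Let $f_\ell$ be a weak-* limit point of the averages of $f_0$ over translations in growing balls of $\ell^\perp$.

Then $f_\ell$ is a bounded function of $P_\ell y$. Near each nonzero point of $\ell$ we have $\hat f_\ell=\hat f_0$, because there the localized function is already invariant under $\ell^\perp$. For $\sigma\ne0$, the function $f_\ell(\sigma\,\cdot)-f_\ell$ thus has spectrum in $\{0\}$, and equals a constant $c(\sigma)$.

The map $c$ is bounded and satisfies $c(\sigma\sigma')=c(\sigma)+c(\sigma')$, so it vanishes. Hence $f_\ell$ is constant, and $\hat f_0$ vanishes near $\ell\setminus\{0\}$. It follows that $f_0$ is constant, and exactness forces $f_0=0$. ■

## Appendix A: Angles, matchings, rounding and deconvolution

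We use four published results.

**(F1)** (Davidson and Szarek, 2001.) The singular values of a $k\times l$ standard Gaussian matrix, $k\ge l$, lie in $[\sqrt k-\sqrt l-s,\sqrt k+\sqrt l+s]$ with probability at least $1-2e^{-s^2/2}$.

**(F2)** (Edelman, 1988.) The least singular value of a $k\times k$ standard Gaussian matrix is below $s/\sqrt k$ with probability at most $Cs$. Adding columns does not decrease it.

**(F3)** (Tropp, 2015, Theorem 5.1.1.) For independent positive semidefinite $n\times n$ matrices $S_b$ of norm at most $R$, we have $E\|\sum S_b\|\le2\|\sum ES_b\|+R\log n$.

**(F4)** (Ledoux, 2019, following Ajtai, Komlós and Tusnády, 1984.) The empirical law of $m\ge2$ standard normal points in the plane has expected squared 2-Wasserstein distance at most $C(\log m)^2/m$ from the normal law.

**Lemma A.1** *Let $U,A$ be fixed subspaces of a Euclidean space $H$ of dimension at most $n$. Let $\mathcal N$ be a random subspace whose law is invariant under the orthogonal maps fixing $U$ pointwise. Suppose that $\dim A+\dim\mathcal N+\dim U\le\dim H-c_1n$. Then, with probability at least $1-Ce^{-cn}$,*
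$$\operatorname{dist}(g,\mathcal N)\ge c\operatorname{dist}(g,U)\quad\text{for all }g\in A,$$
*where $c$ and $C$ depend only on $c_1>0$.*

**Proof.** Let $P$ be the projection onto $H\ominus U$. Given its dimension, $P\mathcal N$ is uniformly distributed in $H\ominus U$. Its orthogonal complement there may be taken to be the row space of a standard Gaussian matrix $\Gamma$ with at least $\dim A+c_1n$ rows. Then $\operatorname{dist}(g,\mathcal N)\ge|\Gamma Pg|/\|\Gamma\|$. Apply (F1) to $\Gamma$ and to its restriction to $PA$. ■

In the next two lemmas $m$ is even, $cn\le m\le n$, and $H$ is the zero-sum subspace of $\mathbb R^m$. Let $(v^+,v^-)$ be a uniformly distributed orthonormal pair in $H$, and put $V=\sqrt m(v^++iv^-)\in\mathbb C^m$. We may obtain $V$ by centering and orthonormalizing i.i.d. standard normal points $g_1,\dots,g_m$ of the plane. Their sample mean and covariance are within $O_P(m^{-1/2})$ of $0$ and $I$, so
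$$\sum_i|V_i-g_i|^2=O_P(1).\tag{A.1}$$

**Lemma A.2** *The pairing that minimizes $|P^-v^+|^2+|P^+v^-|^2$ satisfies $|P^-v^+|+|P^+v^-|\lesssim n^{-1/2}$.*

**Proof.** Match the first half of the $g_i$ optimally with the complex conjugates of the second half. By (F4) and the triangle inequality, $E|\pi g-\bar g|^2\le C(\log m)^2$. Now use (A.1) and the identity $|\pi V-\bar V|^2=4m(|P^-v^+|^2+|P^+v^-|^2)$. ■

The next lemma uses randomized rounding in the sense of Raghavan and Thompson (1987). Recall that $\delta=n^{-1/8}$ and $\tau=n^{-1/10}$.

**Lemma A.3** *From $v^\pm$ and independent randomization one can construct a pairing, with eigenspaces $A^\pm\subset H$, and vectors $\Delta^\pm\in H$, such that $v^\pm+\Delta^\pm\in A^\pm$ w.h.p. and the following hold.*

(i) *Always $|\Delta^\pm|\le C\tau$, and $E[\langle\Delta^\pm,y\rangle^2\mid V]\le C\tau^2|y|^2/n$ for every $y$.*

(ii) *W.h.p. $|\Delta^+|\ge\tau/2$. Moreover $|\Delta^-|\lesssim\delta$ and $|\langle\Delta^+,\Delta^-\rangle|\lesssim\delta n^{-1/2}$. The projections of $\Delta^\pm$ onto $T_*=\operatorname{span}(v^+,v^-)$ have length $\lesssim\tau n^{-1/2}$.*

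(iii) *W.h.p. $\operatorname{dist}(g,T_*)\ge c\delta|g|$ on $A^\pm$, and $\operatorname{dist}(g,T_*)\ge|g|/2$ on $A^\pm\cap(v^\pm)^\perp$.*

**Proof.** Put $h=n^{-1/5}$ and $\kappa=\delta^2$. Let $V_i'$ be the point of the lattice $h(\mathbb Z+i\mathbb Z)$ nearest to $V_i+hU_i$, where the $U_i$ are independent and uniform on the centered unit square. Then $E[V_i'\mid V]=V_i$. Form a set $S$ by including each index independently with probability $\kappa$. Among the indices outside $S$, pair those having conjugate values of $V'$ as far as possible. Let $l$ be the number left over.

To bound $l$, round the $g_i$ with the same $U_i$. Let $p_z$ be the probability that a rounded $g_i$ equals $z$. Then $p_z=p_{\bar z}$ and $\sum_z\sqrt{p_z}\le C/h$. So the counts at $z$ and $\bar z$ differ in total by $O_P(\sqrt m/h)$. By (A.1), the roundings of $V$ and $g$ differ at $O_P(\sqrt m/h)$ indices. Each occupied real lattice point leaves at most one more index, and w.h.p. there are $O(h^{-1}\log n)$ such points. Thus $l=O_P(n^{7/10})$, and the event
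$$\Omega=\big\{\max_i|V_i|\le\log n,\quad l\le\kappa m/4,\quad3\kappa m/4\le|S|\le2\kappa m\big\}$$
has probability tending to one. Off $\Omega$, take $\Delta^\pm=0$ and a fixed pairing.

On $\Omega$, put $\tilde V_i=V_i'/(1-\kappa)$ for $i\notin S$. List $S$ in uniformly random order. Pair its last $l$ members with the leftover indices, and give them the conjugates of their partners' values of $\tilde V$. Give the other members of $S$, which are even in number, the value $0$, and pair them consecutively. Then $\pi\tilde V$ is the conjugate of $\tilde V$. Define
$$\Delta_0^++i\Delta_0^-=m^{-1/2}P_H(\tilde V-V),$$
so that $v^\pm+\Delta_0^\pm\in A^\pm$. Directly from the construction, $|\Delta_0^\pm|\le C\delta\log n$.

For $y\in H$,
$$\sum_iy_i(\tilde V_i-V_i)=\sum_iy_i\Big(\frac{1_{\{i\notin S\}}V_i'}{1-\kappa}-V_i\Big)+\sum_{i\in S}y_i\tilde V_i .$$
Given $V$, the first sum on the right has independent centered terms, with variances at most $Cy_i^2(h^2+\kappa|V_i|^2)$.

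Given $(V,V',S)$ in $\Omega$, the second sum is a linear permutation statistic with scores bounded by $C\log n$. Its second moment is at most
$$C(\log n)^2\Big\{\Big(\sum_{S}y_i\Big)^2+\sum_Sy_i^2\Big\}.$$
Since $\sum y_i=0$, each term in braces has expectation at most $\kappa|y|^2$. Hence
$$E\big[\langle\Delta_0^\pm,y\rangle^2\,1_\Omega\mid V\big]\le C\delta^2(\log n)^2|y|^2/n.\tag{A.2}$$

Set $\Delta^-=\Delta_0^-$ and $\Delta^+=\Delta_0^++\tau\xi'$, where $\xi'$ is a uniform unit vector in $A^+\cap(v^-)^\perp$. This gives (i), the bounds on $|\Delta^\pm|$ in (ii), and the bound on the projections. Since $v^++\Delta^+\perp v^-+\Delta^-$ and $v^+\perp v^-$,
$$\langle\Delta^+,\Delta^-\rangle=-\langle v^+,\Delta_0^-\rangle-\langle\Delta_0^+,v^-\rangle\lesssim\delta n^{-1/2}$$
by (A.2). This completes (ii).

The positions of the first $\lfloor\kappa m/4\rfloor$ consecutive pairs in $S$ are independent of $V$. The vectors symmetric on these pairs, and those antisymmetric on them, form two subspaces of that dimension. By (A.1) and the law of large numbers, w.h.p. every unit vector of $T_*$ has a projection of length at least $c\delta$ on each of them. Its distance from both $A^+$ and $A^-$ is then at least $c\delta$. This is equivalent to the first claim in (iii).

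Finally, for $g\in A^\pm\cap(v^\pm)^\perp$ we have $|P_{T_*}g|=|\langle g,v^\mp\rangle|=|\langle g,\Delta^\mp\rangle|\le C\tau|g|$. This gives the second claim. ■

**Lemma A.4** *Let $\psi$ be continuous on $[-\infty,\infty]$, and let $\eta>0$. There is a continuous function $G$ on $\mathbb C\setminus\{0\}$, depending only on the argument, such that*
$$|EG(t+is\nu)-\psi(t/s)|\le\eta\qquad\text{for all }s\ge0,\ (t,s)\ne(0,0).$$
*The mean of $G$ over the unit circle is within $\eta$ of $E\psi(\nu)$.*

**Proof.** For $k$ continuous on $[-\infty,\infty]$, let $\mathcal Kk(t)=Ek(t/|\nu|)$. The function $\psi-\mathcal K\psi$ vanishes at $0$ and $\pm\infty$. On each half-line, in the variable $\log|t|$, the operator $\mathcal K$ is convolution with the law of $\log|\nu|$. The characteristic function of this law is
$$E|\nu|^{iu}=2^{iu/2}\,\Gamma\big((1+iu)/2\big)/\Gamma(1/2),$$
which has no zeros. A finite measure annihilating $\mathcal KC_0(\mathbb R)$ must therefore be zero, so this range is dense in $C_0(\mathbb R)$.

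Hence there is $k$ with $\|\mathcal Kk-\psi\|_\infty\le\eta$. Take $G(t+is)=k(t/|s|)$. Its mean over the circle is $EG(\nu'+i\nu)=E\,\mathcal Kk(\nu')$. ■

## References

Ajtai, M., Komlós, J., Tusnády, G., 1984. On optimal matchings. Combinatorica 4, 259–264.

Davidson, K. R., Szarek, S. J., 2001. Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 317–366.

D'Haultfœuille, X., Tuvaandorj, P., 2024. A robust permutation test for subvector inference in linear regressions. Quant. Econ. 15, 27–87.

Edelman, A., 1988. Eigenvalues and condition numbers of random matrices. SIAM J. Matrix Anal. Appl. 9, 543–560.

Guan, L., 2024. A conformal test of linear models via permutation-augmented regressions. Ann. Statist. 52, 2059–2080.

Ledoux, M., 2019. On optimal matching of Gaussian samples. J. Math. Sci. 238, 495–522.

Lei, L., Bickel, P. J., 2021. An assumption-free exact test for fixed-design linear models with exchangeable errors. Biometrika 108, 397–412.

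Li, Z., Zhou, H., Zhang, Z., 2026. Group permutation testing in linear model: sharp validity, power improvement, and extension beyond exchangeability. arXiv:2601.17734.

Pouliot, G. A., n.d. An exact t-test. Working paper, University of Chicago.

Raghavan, P., Thompson, C. D., 1987. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. Combinatorica 7, 365–374.

Sen, P. K., 1968. Estimates of the regression coefficient based on Kendall's tau. J. Amer. Statist. Assoc. 63, 1379–1389.

Theil, H., 1950. A rank-invariant method of linear and polynomial regression analysis, III. Proc. Kon. Ned. Akad. v. Wetensch. A 53, 1397–1412.

Tropp, J. A., 2015. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn. 8, 1–230.

Unnikrishnan, J., Haghighatshoar, S., Vetterli, M., 2018. Unlabeled sensing with random linear measurements. IEEE Trans. Inform. Theory 64, 3237–3253.

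Wen, K., Wang, T., Wang, Y., 2025. Residual permutation test for regression coefficient testing. Ann. Statist. 53, 724–748.

Zhou, W., Serfling, R., 2008. Multivariate spatial U-quantiles: a Bahadur-Kiefer representation, a Theil-Sen estimator for multiple regression, and a robust dispersion estimator. J. Statist. Plann. Inference 138, 1660–1678.
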